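# Extending Dismatching in EL to TBoxes: The Limit of NP and Tight Bounds Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dismatching extends unification in the Description Logic EL by negative constraints that have one ground side. Baader, Borgwardt, and Morawska proved it NP-complete in the absence of a background ontology. We determine how far this result extends to ground TBoxes. If the TBox is fixed, and problems may use additional symbols, then dismatching is NP-complete for every cycle-restricted TBox and PSpace-hard for *every* other TBox. For one TBox with two axioms it is ExpTime-hard. If the TBox is part of the input, then dismatching is PSpace-complete for acyclic and for cycle-restricted TBoxes, and ExpTime-complete for general TBoxes. We first prove the lower bounds, and then derive all upper bounds from one characterization of solvability.

## 1. Introduction

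The description logic EL builds concepts from conjunction, existential restriction, and the top concept. An EL ontology, or *TBox*, is a finite set of inclusions between such concepts. Subsumption with respect to a TBox can be decided in polynomial time [7], which is one reason why large medical ontologies are written in this logic.

Unification treats some concept names as variables and searches for definitions of them that make given subsumptions true. In EL, it is NP-complete [2]. Since many unifiers propose useless definitions, Baader, Borgwardt, and Morawska [1] added negative constraints $C\not\sqsubseteq^? D$. They speak of *dismatching* if one side of each negative constraint is free of variables, and they prove that dismatching is still NP-complete.

Their theorem does not involve a TBox. Whether a definition is useful, however, depends on the ontology for which it is intended. For example, consider the axiom and the constraint
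$$\mathsf{Human}\sqsubseteq\exists\mathsf{parent}.\mathsf{Human},\qquad \mathsf{Human}\not\sqsubseteq^?\mathsf{At\_risk},$$
where $\mathsf{At\_risk}$ is a variable. The definition $\exists\mathsf{parent}.\exists\mathsf{parent}.\mathsf{Diabetic}$ is allowed, whereas $\exists\mathsf{parent}.\exists\mathsf{parent}.\mathsf{Human}$ is not. The algorithm of [1] eliminates a negative constraint by descending into its ground side. Here this yields $\mathsf{At\_risk}\sqsubseteq^?\exists\mathsf{parent}.Z$ and $\mathsf{Human}\not\sqsubseteq^? Z$, and so no progress has been made.

We show that this obstacle is inherent. A TBox is *cycle-restricted* [3] if it entails no subsumption $C\sqsubseteq\exists r_1.\cdots\exists r_m.C$ with $m\ge1$. For TBoxes without variables, our results are as follows. In the middle column, problems may use symbols that do not occur in the TBox.

| TBox | fixed | part of the input |
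|---|---|---|
| acyclic | NP-complete | PSpace-complete |
| cycle-restricted | NP-complete | PSpace-complete |
| not cycle-restricted | always PSpace-hard and in ExpTime; ExpTime-complete for some TBoxes | ExpTime-complete |

Thus, unless NP = PSpace, the theorem of [1] holds for a given TBox if and only if that TBox is cycle-restricted. It does not hold uniformly even for acyclic TBoxes, for which unification remains in NP [2, 3].

The main difficulty in proving the bounds tight is that solutions are finite terms, while a constraint such as $X\sqsubseteq^?\exists r.X$ asks for an infinite path. The algorithms of [3, 4] avoid this by restricting the TBox or by admitting cyclic solutions. We give a decidable condition under which such paths can be handed over to the TBox at a finite depth. Our procedure covers unification as a special case, but we do not claim that it is optimal there.

Sections 2 and 3 fix the notation. Section 4 contains the lower bounds. The decision procedure is presented in Section 5 and specialized to cycle-restricted TBoxes in Section 6. Section 7 discusses earlier work, and Section 8 concludes.

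## 2. Subsumption with respect to a TBox

We work over a finite signature $\Sigma$ of role names and concept names. The latter, called *names* for short, are divided into *constants* and *variables*. *Concept terms* are built from names using $\top$, $C\sqcap D$, and $\exists r.C$, and have the usual semantics. A term without variables is *ground*.

An *atom* is a name or an existential restriction. Every term is the conjunction of its *top-level atoms*. The *role depth* $\mathrm{rd}(C)$ is the nesting depth of existential restrictions in $C$. For a word $u=r_1\dots r_m$, we abbreviate $\exists r_1.\cdots\exists r_m.C$ by $\exists u.C$. A name *occurs in $C$ at $u$* if it has an occurrence whose enclosing restrictions have the roles $r_1,\dots,r_m$, read from the outside. We identify a set of constants with its conjunction.

A *(general) TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$ between ground terms. It is *acyclic* if it consists of definitions $A\equiv C$ of distinct constants, none of which depends on itself. Subsumption always refers to the TBox at hand: $C\sqsubseteq D$ means that $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all its models $\mathcal I$. The TBox is *cycle-restricted* if $C\sqsubseteq\exists w.C$ holds for no ground term $C$ and nonempty word $w$. Acyclic TBoxes are cycle-restricted, as one sees by expanding the definitions and comparing role depths.

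A TBox is *normalized* if its axioms are of the forms
$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B\quad(m\ge0),\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B$$
for constants $A,A_i,B$. Any TBox can be normalized in polynomial time by defining a new constant for each subterm. Since the new constants are only abbreviations, this affects neither cycle-restrictedness nor the solvability of the problems below.

The *type* $\mathrm{tp}(C)$ of a ground term is the set of constants that subsume it. We call $C'$ an *$r$-successor* of $C$ if

- $\exists r.C'$ is a top-level atom of $C$, or
- $C'$ is a constant and $A\sqsubseteq\exists r.C'$ for some $A\in\mathrm{tp}(C)$.

In both cases $C\sqsubseteq\exists r.C'$, and $C'$ is a constant or has smaller role depth than $C$. The $r$-successors of a constant $B$ are the constants $B'$ with $B\sqsubseteq\exists r.B'$.

The next lemma collects standard properties of canonical models (cf. [7]).

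**Lemma 2.1.** *Let $\mathcal T$ be normalized and $C,D$ be ground.*

1. $\mathrm{tp}(C\sqcap D)=\mathrm{tp}(\mathrm{tp}(C)\sqcap\mathrm{tp}(D))$ *and* $\mathrm{tp}(\exists r.C)=\mathrm{tp}(\exists r.\mathrm{tp}(C))$.
2. $C\sqsubseteq\exists r.D$ *iff $C'\sqsubseteq D$ for some $r$-successor $C'$ of $C$.*
3. *If the constant $A$ does not occur in $\mathcal T$, then $C\sqsubseteq\exists u.A$ iff $A$ occurs in $C$ at $u$.*

*Proof.* Define $t(C)$ by the recursion in (1), starting with $\mathrm{tp}$ on constants and $\top$. Then $t(C)$ is a type contained in $\mathrm{tp}(C)$. Let $\mathcal I$ have the ground terms as elements. Put $C\in A^{\mathcal I}$ iff $A\in t(C)$, and interpret $r$ as the $r$-successor relation, defined with $t$ in place of $\mathrm{tp}$.

Inspecting the three forms of axioms shows that $\mathcal I$ is a model of $\mathcal T$. Induction on $C$ gives $C\in C^{\mathcal I}$, and induction on $D$ shows that $C\in D^{\mathcal I}$ implies $C\sqsubseteq D$. Hence $C\in D^{\mathcal I}$ iff $C\sqsubseteq D$. This yields $t=\mathrm{tp}$, and thus (1) and (2).

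For (3), add one element to the syntax tree of $C$ and make it a successor of every element for every role. Let the constants of $\mathcal T$ hold everywhere, and all other constants only where they occur. This is a model of $\mathcal T$ whose root satisfies $C$. The root satisfies $\exists u.A$ only if $A$ occurs in $C$ at $u$. The converse is obvious. ∎

## 3. Dismatching

The following is the definition of [1], with a TBox added.

**Definition 3.1.** A *dismatching problem* $\Gamma$ is a finite set of subsumptions $C\sqsubseteq^?D$ and dissubsumptions $C\not\sqsubseteq^?D$, where each dissubsumption has a ground side. A *substitution* $\sigma$ maps the variables to ground terms over $\Sigma$. It is a *solution* of $\Gamma$ w.r.t. $\mathcal T$ if $\sigma(C)\sqsubseteq\sigma(D)$ holds for all subsumptions of $\Gamma$ and for none of its dissubsumptions.

The signature $\Sigma$ contains the symbols of $\mathcal T$ and $\Gamma$. It belongs to the input even if $\mathcal T$ is fixed.

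We call $\Gamma$ *flat* if it contains only

- *limiting* subsumptions $C\sqsubseteq^?N$, where $N$ is a name and $C$ is a conjunction of names or of the form $\exists r.N'$ for a name $N'$;
- *generating* subsumptions $X\sqsubseteq^?\exists r.Y$ for variables $X,Y$;
- dissubsumptions $A\not\sqsubseteq^?X$ and $X\not\sqsubseteq^?A$ for a constant $A$ and a variable $X$.

Every problem can be flattened in polynomial time. We abbreviate one ground side of each dissubsumption by a new constant, which is defined in the TBox. All other subterms are abbreviated by new variables, which are defined by subsumptions in both directions. This preserves solvability and cycle-restrictedness.

## 4. Lower bounds

In both reductions, the subsumptions simulate automata. On their own, they are solved by mapping every variable to $\top$. A dissubsumption then forces the solution to contain an accepted word or a winning strategy.

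### 4.1. TBoxes that are not cycle-restricted

A *one-letter alternating automaton* has a finite set of states, an initial state $q_0$, and a set of final states. For each state $q$, it has a formula $\delta(q)$ built from states using $\land$ and $\lor$. A state is *true at time* $0$ if it is final, and true at time $j+1$ if $\delta(q)$ is true at time $j$. It is PSpace-complete to decide whether $q_0$ is true at some time [10, 11].

Fix a TBox $\mathcal T$ that is not cycle-restricted, and assume that it is normalized. Choose a ground term $G$ and a nonempty word $w$ with $G\sqsubseteq\exists w.G$, and a constant $A$ that occurs in neither $\mathcal T$ nor $G$. For a state $q$, let $F_q:=A$ if $q$ is final, and $F_q:=\top$ otherwise.

We use a variable $X_\varphi$ for every state and every subformula $\varphi$ of the automaton. The problem $\Gamma$ consists of

- $F_q\sqcap\exists w.X_{\delta(q)}\sqsubseteq^?X_q$ for every state $q$;
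- $X_\varphi\sqcap X_\psi\sqsubseteq^?X_{\varphi\lor\psi}$ for every disjunction;
- $X_\varphi\sqsubseteq^?X_{\varphi\land\psi}$ and $X_\psi\sqsubseteq^?X_{\varphi\land\psi}$ for every conjunction;
- $X_q\not\sqsubseteq^?E$ for every state $q$ and every constant $E$ of $\mathcal T$ with $G\not\sqsubseteq E$;
- $G\not\sqsubseteq^?X_{q_0}$.

Since $A$ does not occur in $\mathcal T$, a subsumption remains true if $A$ is replaced by $\top$ on both sides.

**Lemma 4.1.** *$\Gamma$ is solvable iff $q_0$ is true at some time.*

*Proof.* If $q_0$ is true at time $k$, let $\sigma(X_\varphi)$ be the conjunction of all $\exists w^j.A$ such that $j\le k$ and $\varphi$ is true at time $j$. This solves the subsumptions. It solves the last dissubsumption by Lemma 2.1(3). If $\sigma(X_q)\sqsubseteq E$ for a constant $E$ of $\mathcal T$, then $E$ subsumes a conjunction of terms $\exists w^j.\top$, and hence $G\sqsubseteq E$. Thus $\sigma$ is a solution.

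For the converse, we first note the following:
$$\text{if }\ \mathrm{tp}(C)\subseteq\mathrm{tp}(C'),\ \ |u|\ge\mathrm{rd}(D),\ \text{ and }\ \exists u.C\sqsubseteq D,\ \text{ then }\ \exists u.C'\sqsubseteq D.\tag{1}$$
Indeed, $\mathrm{tp}(\exists u.C)\subseteq\mathrm{tp}(\exists u.C')$ by Lemma 2.1(1), and we can argue by induction on $D$. The only nontrivial case is $D=\exists r.D'$, in which some $r$-successor of $\exists u.C$ is subsumed by $D'$. If this successor comes from the type, it is also a successor of $\exists u.C'$. Otherwise it is $\exists u'.C$ with $u=ru'$, and the induction hypothesis applies.

Now let $\sigma$ be a solution, and obtain $\sigma'$ from it by replacing $A$ with $\top$. Let $H$ be the conjunction of the terms $\sigma'(X_q)$ over all states $q$. The subsumptions give $H\sqsubseteq\sigma'(X_\varphi)$ for all $\varphi$, and thus $\exists w.H\sqsubseteq H$.

By Lemma 2.1(3), $\mathrm{tp}(H)$ therefore contains only constants of $\mathcal T$. The dissubsumptions then yield $\mathrm{tp}(\sigma'(X_q))\subseteq\mathrm{tp}(G)$ for all $q$, and Lemma 2.1(1) gives $\mathrm{tp}(H)\subseteq\mathrm{tp}(G)$. Applying (1) to $\exists w^m.H\sqsubseteq H$ for a large $m$, we obtain
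$$G\sqsubseteq\exists w^m.G\sqsubseteq H\sqsubseteq\sigma'(X_{q_0}).$$
Since $G\not\sqsubseteq\sigma(X_{q_0})$, the constant $A$ must occur in $\sigma(X_{q_0})$.

It remains to show that, if $A$ occurs in $\sigma(X_\varphi)$ at $u$, then $u=w^j$ for a time $j$ at which $\varphi$ is true. We use induction on $|u|$ and, for fixed $u$, on $\varphi$. By Lemma 2.1(3), $A$ also occurs at $u$ in $\sigma(C)$ for each subsumption $C\sqsubseteq^?X_\varphi$. For a disjunction, it thus occurs at $u$ in the value for one disjunct, and for a conjunction, in the values for both conjuncts. For a state $q$, either $u$ is empty and $q$ is final, or $u=wu'$ and $A$ occurs in $\sigma(X_{\delta(q)})$ at $u'$. In each case the claim follows. ∎

**Theorem 4.2.** *Dismatching is PSpace-hard w.r.t. every fixed TBox that is not cycle-restricted.* ∎

### 4.2. Acyclic TBoxes, and a TBox with two axioms

An *automata game* is given by one or more complete deterministic finite automata over $\{0,1\}$ with disjoint sets of states. In each round, Eve plays a bit and then Adam plays a bit. Eve wins if, between two rounds or before the first, the word played so far is accepted by all automata. The next lemma is the usual alternating version of Kozen's intersection problem [13].

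**Lemma 4.3.** *It is ExpTime-hard to decide whether Eve has a winning strategy. It is PSpace-hard to decide whether she can force a win within $d$ rounds, for $d$ given in unary.*

*Proof.* For the second claim, take a quantified Boolean formula $\exists x_1\forall y_1\dots\exists x_d\forall y_d\,\varphi$ with $\varphi$ in conjunctive normal form. For each clause, use an automaton that accepts the words of length $2d$ satisfying it.

For the first claim, recall that ExpTime is alternating polynomial space [12]. Take such a machine and an input. We may assume that configurations are words of a fixed polynomial length, each with two successors numbered $0$ and $1$. Symbol $j$ of successor $i$ depends only on $i$ and on the symbols $j-1,j,j+1$.

Read Eve's bits as a sequence $c_0i_0c_1i_1\dots$ of configurations, in a fixed-length binary code, and single bits. One automaton checks that $c_0$ is initial and that the sequence ends with an accepting configuration. It also checks that $i_k$ repeats Adam's preceding bit whenever $c_k$ is universal. For each $j$, another automaton checks symbol $j$ of every $c_{k+1}$ against $c_k$ and $i_k$. These automata have polynomial size, and Eve can force a win iff the machine accepts. ∎

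We use two roles $r_0,r_1$ and write $\langle C_0,C_1\rangle$ for $\exists r_0.C_0\sqcap\exists r_1.C_1$. The acyclic TBox $\mathcal T_d$ contains $U_0\equiv A$, $B_0\equiv\top$, and, for $1\le j\le d$,
$$\begin{aligned}U_j&\equiv A\sqcap\bigsqcap_{a\in\{0,1\}}\exists r_a.\langle U_{j-1},U_{j-1}\rangle,\\ B_j&\equiv\bigsqcap_{a\in\{0,1\}}\big(\exists r_a.\langle B_{j-1},U_{j-1}\rangle\sqcap\exists r_a.\langle U_{j-1},B_{j-1}\rangle\big).\end{aligned}$$
The fixed TBox $\mathcal T_\infty$ consists of these two axioms for $j=\infty$, where $\infty-1=\infty$ and $\equiv$ is replaced by $\sqsubseteq$.

Given a game with transition function $\delta$, and $d\le\infty$, define $F_q$ as before. The problem $\Gamma_d$ consists of

- $F_q\sqcap\bigsqcap_{a\in\{0,1\}}\exists r_a.\langle X_{\delta(q,a0)},X_{\delta(q,a1)}\rangle\sqsubseteq^?X_q$ for every state $q$;
- $X_q\sqsubseteq^?X$ for every initial state $q$;
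- $U_d\sqsubseteq^?X$ and $B_d\not\sqsubseteq^?X$.

For finite $d$, we may assume that the defined names have been expanded in all solutions. In $\mathcal T_\infty$, all left-hand sides are names. In both cases, subsumption can therefore be checked by recursively comparing top-level atoms, unfolding $U_j$ and $B_j$ on the left as needed.

**Lemma 4.4.** *$\Gamma_d$ is solvable w.r.t. $\mathcal T_d$ iff Eve can force a win within $d$ rounds (in finitely many rounds if $d=\infty$).*

*Proof.* By König's lemma, a winning strategy gives a finite tree of words $v$ of even length. At a leaf, put $C_v:=A$. If Eve plays $a$ at $v$, put $C_v:=\exists r_a.\langle C_{va0},C_{va1}\rangle$. Let $\sigma(X):=C_\varepsilon$, and let $\sigma(X_q)$ be the conjunction of all $C_v$ such that the automaton containing $q$ reaches $q$ on $v$.

This solves the first two kinds of constraints. Induction from the leaves shows that $U_j\sqsubseteq C_v$ and $B_j\not\sqsubseteq C_v$ for $j=d-|v|/2$. For the latter, note that $B_j\sqsubseteq C_v$ would require $B_{j-1}\sqsubseteq C_{va0}$ or $B_{j-1}\sqsubseteq C_{va1}$. Thus $\sigma$ is a solution.

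Conversely, let $\sigma$ be a solution. Say that $C$ *fits* a word $v$ of even length if $\sigma(X_q)\sqsubseteq C$ for all states $q$ reached on $v$. We show by induction on $\mathrm{rd}(C)$ that Eve wins from $v$ within $j$ rounds whenever $C$ fits $v$, $U_j\sqsubseteq C$, and $B_j\not\sqsubseteq C$. The lemma follows by taking $C=\sigma(X)$.

Choose a top-level atom $E$ of $C$ with $B_j\not\sqsubseteq E$. By the first kind of constraint, either $E=A$ and all states reached on $v$ are final, or $E=\exists r_a.C'$. In the first case, Eve has won. In the second, we have $j>0$ and
$$\langle U_{j-1},U_{j-1}\rangle\sqsubseteq C',\qquad \langle B_{j-1},U_{j-1}\rangle\not\sqsubseteq C'.$$
Hence $C'$ has a top-level atom $\exists r_0.C_0$ with $U_{j-1}\sqsubseteq C_0$ and $B_{j-1}\not\sqsubseteq C_0$. Again by the first kind of constraint, $C_0$ fits $va0$. Symmetrically, we find such a term for $va1$. By induction, Eve wins by playing $a$. ∎

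**Theorem 4.5.** *Dismatching is PSpace-hard w.r.t. acyclic TBoxes given in the input, and ExpTime-hard w.r.t. the fixed TBox $\mathcal T_\infty$. Both hold for problems with a single dissubsumption.* ∎

## 5. Deciding dismatching with respect to general TBoxes

Let $\mathcal T$ be normalized, $\Gamma$ be flat, and $n$ be the number of names. Our procedure enumerates the possible relationships between the values of the names, and tests each candidate.

**Definition 5.1.** A *profile* consists of a binary relation $\preceq$ on names and a set of *edges* $X\to_rY$, where $X,Y$ are variables and $r$ is a role. For a variable $X$, put
$$S(X):=\{A\text{ constant}\mid X\preceq A\},\qquad \mathrm{Cov}(X):=\{B\text{ constant}\mid B\preceq X\}.$$
We view $S$ as a substitution, and call the elements of $\mathrm{Cov}(X)$ the *covers* of $X$. A substitution $\sigma$ is *compatible* with the profile if

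- it solves the limiting subsumptions,
- $\mathrm{tp}(\sigma(X))=S(X)$ for all variables $X$, and
- $\sigma(N)\sqsubseteq\sigma(N')$ whenever $N\preceq N'$.

Fix a profile. By Lemma 2.1(1), a compatible $\sigma$ satisfies $\mathrm{tp}(\sigma(C))=\mathrm{tp}(S(C))$ for all terms $C$. For any substitution $\sigma$ and ground term $D$, let $[D]_\sigma$ be the set of names $N$ with $\sigma(N)\sqsubseteq D$.

The following operator describes which names can be subsumed by $\exists r.D$, given those subsumed by $D$. For a role $r$, a set $\theta$ of names, and a set $V$ of variables, let $\mathrm{pre}(r,\theta,V)$ be the largest set $\tau$ of names with these properties:

- **(P1)** Every variable in $\tau$ is in $V$, and every constant in $\tau$ has an $r$-successor in $\theta$.
- **(P2)** If $N\preceq N'$ and $N'\in\tau$, then $N\in\tau$.
- **(P3)** For each limiting subsumption $C\sqsubseteq^?N$ with $N\in\tau$, the set $\tau$ contains a top-level atom of $C$ or an element of $\mathrm{tp}(S(C))$, or else $C=\exists r.N'$ with $N'\in\theta$.

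The properties are preserved under unions. Hence this set exists, and it can be computed in polynomial time by successively deleting names.

**Lemma 5.2.** *Let $\tau=\mathrm{pre}(r,\theta,V)$ and let $D$ be ground.*

1. *If $\sigma$ is compatible, $[D]_\sigma\subseteq\theta$, and all variables of $[\exists r.D]_\sigma$ are in $V$, then $[\exists r.D]_\sigma\subseteq\tau$.*
2. *Let $\sigma$ satisfy $\sigma(X)\sqsubseteq S(X)$ for all $X$. Assume that $\theta\subseteq[D]_\sigma$ and that all variables of $\tau$ are in $[\exists r.D]_\sigma$. Then $\tau\subseteq[\exists r.D]_\sigma$, and $\sigma(C)\sqsubseteq\exists r.D$ for each limiting subsumption $C\sqsubseteq^?N$ with $N\in\tau$.*

*Proof.* For (1), we check that $[\exists r.D]_\sigma$ has the three properties. Lemma 2.1(2) gives (P1), and compatibility gives (P2). In (P3), we have $\sigma(C)\sqsubseteq\exists r.D$, and so some $r$-successor of $\sigma(C)$ is subsumed by $D$. If it comes from a constant in $\mathrm{tp}(\sigma(C))=\mathrm{tp}(S(C))$, then this constant is in $[\exists r.D]_\sigma$. If it comes from a top-level atom, then a conjunct of $C$ is in $[\exists r.D]_\sigma$, or $C=\exists r.N'$ with $N'\in[D]_\sigma$.

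In (2), the first claim follows from (P1). The second follows from (P3) and $\sigma(C)\sqsubseteq S(C)$. ∎

We need three more notions, all of which concern the use of covers to end long paths of edges.

First, the limiting subsumptions must permit this. Define
$$\begin{aligned}\theta_0(X)&:=\{N\mid N\preceq B\text{ for some }B\in\mathrm{Cov}(X)\},\\ \tau_j(r,Y)&:=\mathrm{pre}\big(r,\theta_j(Y),\{X\mid X\to_rY\}\big),\\ \theta_{j+1}(X)&:=\theta_j(X)\cup\{N\mid N\preceq X,\text{ and }N\in\tau_j(r,Y)\text{ for all edges }X\to_rY\}.\end{aligned}$$
These sets grow with $j$, and they are stable from $K:=n^2$ on.

Second, the covers of a variable must agree on a common continuation that does not enlarge its type. A *triple* $(X,t,M)$ consists of a variable $X$, a type $t\supseteq S(X)$, and a set $M\subseteq\mathrm{Cov}(X)$. It has *rank* $0$ if $M=\{B\}$ for some $B\in t$. It has rank at most $j+1$ if it has rank at most $j$, or if for every edge $X\to_rY$ there is a triple $(Y,t',M')$ of rank at most $j$ such that
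$$\mathrm{tp}(\exists r.t')\subseteq t\quad\text{and every element of }M\text{ has an }r\text{-successor in }M'.$$

Third, cycles of edges must be matched by cycles in the TBox. A *path* is a sequence of consecutive edges $X_0\to_{r_1}\dots\to_{r_m}X_m$, possibly with repetitions. It is a *cycle at $X_0$* if $m\ge1$ and $X_m=X_0$. A *run* along the path is a sequence of covers $B_i\in\mathrm{Cov}(X_i)$ such that $B_{i-1}\sqsubseteq\exists r_i.B_i$.

**Definition 5.3.** A profile is *admissible* if it satisfies the following conditions.

- **(A1)** $S$ is compatible and solves all dissubsumptions $X\not\sqsubseteq^?A$. Each generating subsumption $X\sqsubseteq^?\exists r.Y$ gives an edge $X\to_rY$. For each edge $X\to_rY$, we have $\mathrm{tp}(\exists r.S(Y))\subseteq S(X)$, and every cover of $X$ has an $r$-successor in $\mathrm{Cov}(Y)$.
- **(A2)** Some compatible substitution solves all dissubsumptions $A\not\sqsubseteq^?X$.
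- **(A3)** $X\in\tau_K(r,Y)$ for each edge $X\to_rY$.
- **(A4)** $(X,S(X),\mathrm{Cov}(X))$ has finite rank for each variable $X$.
- **(A5)** For each cycle $w$ at a variable $X$, there is a cover $B$ of $X$ with a run along $w$ from $B$ to $B$, such that every cover of $X$ has a run to $B$ along some power of $w$.

We will show that $\Gamma$ is solvable iff it has an admissible profile.

### 5.1. Testing admissibility

To decide (A2), we assign a set $\nu(D)$ of names to every ground term $D$. Let $\nu(\top)$ contain all names, and put
$$\begin{aligned}\nu(A)&:=[A]_S,\qquad\qquad \nu(D\sqcap D'):=\nu(D)\cap\nu(D'),\\ \nu(\exists r.D)&:=\mathrm{pre}\big(r,\nu(D),\{X\mid\mathrm{tp}(\exists r.D)\subseteq S(X)\}\big).\end{aligned}$$

**Lemma 5.4.** *Assume (A1).*

1. *$[D]_\sigma\subseteq\nu(D)$ for every compatible $\sigma$, and a constant $A$ is in $\nu(D)$ iff $A\sqsubseteq D$.*
2. *(A2) holds iff, for each $A\not\sqsubseteq^?X$ in $\Gamma$, there is a ground term $D$ with $X\in\nu(D)$ and $A\notin\nu(D)$.*

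*Proof.* The inclusion in (1) follows by induction on $D$ from Lemma 5.2(1). For $\sigma=S$, it shows that $A\sqsubseteq D$ implies $A\in\nu(D)$. The converse follows by induction from (P1).

For (2), if $\sigma$ satisfies (A2), take $D=\sigma(X)$. Conversely, choose a term $D$ for each dissubsumption. Let $\gamma(X)$ be the conjunction of $S(X)$ and of all existential restrictions $E$ that are subterms of a chosen term and satisfy $X\in\nu(E)$. Each such $E$ has $\mathrm{tp}(E)\subseteq S(X)$, and so $\mathrm{tp}(\gamma(X))=S(X)$ by Lemma 2.1(1).

By induction and Lemma 5.2(2), we have $\nu(D')\subseteq[D']_\gamma$ for all subterms $D'$ of chosen terms. The same lemma and the compatibility of $S$ show that $\gamma$ solves the limiting subsumptions. By (P2), it also respects $\preceq$. Finally, the term $D$ chosen for $A\not\sqsubseteq^?X$ satisfies $\gamma(X)\sqsubseteq D$ and $A\not\sqsubseteq D$. Hence $A\not\sqsubseteq\gamma(X)$. ∎

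**Lemma 5.5.** *Conditions (A1) and (A3) can be tested in polynomial time, and admissibility in exponential time.*

*Proof.* The first claim is clear from the definitions. The pair $(\nu(D),\mathrm{tp}(D))$ can be computed in polynomial time from the pairs of the immediate subterms of $D$. There are at most $4^n$ pairs, and so we can generate all those that belong to a term and thereby decide (A2). For (A4), we compute the ranks of the exponentially many triples.

For (A5), associate with a path its two endpoints and the relation that links the first and last elements of its runs. There are at most $n^22^{n^2}$ such objects, and those that occur can be generated by appending one edge at a time. The requirement on a cycle depends only on its endpoint and its relation. ∎

### 5.2. Soundness

Assume that the profile is admissible, and let $\gamma$ be the substitution provided by (A2). Let $k\ge2$ bound the ranks in (A4). We will unfold the edges to a finite depth and place covers at the leaves. Since the unfolding of $X$ has to imply those of its successors, the covers chosen for overlapping paths must fit together.

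A *map for an edge* $X\to_rY$ is a function $g\colon\mathrm{Cov}(X)\to\mathrm{Cov}(Y)$ with $B\sqsubseteq\exists r.g(B)$ for all $B$. By (A1), we can fix a default map for each edge. A function is *collapsing* if it takes at most one value. Any composition with a collapsing factor is collapsing.

**Lemma 5.6.** *There are a number $\ell\ge3k$ and an assignment of a map to each step of each path, with the following properties.*

1. *The map at step $s$ of $e_1e_2\dots$ is a map for $e_s$. It is the default map if $s<3k$, and otherwise depends only on the word $e_{s-3k+1}\dots e_s$.*
2. *On each path of length $\ell$, the composition of the maps at steps $3k,\dots,\ell$ takes exactly one value.*

*Proof.* We construct two families of maps and then combine them.

*Maps from (A4).* Starting with $(X,S(X),\mathrm{Cov}(X))$, label the paths from $X$ with triples of decreasing rank, as in the definition of rank, until rank $0$ is reached. If $\pi$ and $\pi e$ carry the sets $M$ and $M'$, let $g_{\pi e}$ be a map for $e$ that sends $M$ into $M'$. After rank $0$, use default maps. Rank $0$ is reached within $k$ steps. Hence, for every path $e_1\dots e_k$,
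$$g_{e_1\dots e_k}\circ\dots\circ g_{e_1e_2}\circ g_{e_1}\quad\text{is collapsing.}\tag{2}$$
Together with (A1), this argument also shows that the endpoint of every path of length at least $k$ has a cover.

*Maps from (A5).* Call a cycle *primitive* if it is not a proper power. From each class of primitive cycles under rotation, choose one member $w=e_1\dots e_p$. Consider the graph whose vertices are the pairs $(i,B)$, where $i$ is taken modulo $p$ and $B$ is a cover of the target of $e_i$. Its arcs are the steps of runs.

By (A5) and (A1), this graph contains a closed walk $Z$ that has exactly one vertex for each $i$ and is reachable from all vertices. Send each vertex of $Z$ to the next one on $Z$, and each other vertex to a successor that is closer to $Z$. The $p$ rotations of $w$ are distinct, and so this defines, for each rotation $v$, a map $h_v$ for the last edge of $v$. The graph has at most $np$ vertices. Therefore,
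$$\text{the composition of the maps }h_v\text{ for }np\text{ successive rotations is collapsing.}\tag{3}$$

*Combining the maps.* The *window* at a position $i\ge2k$ of a path is $e_{i-2k+1}\dots e_i$. The position is *marked* if its window has no period smaller than $k$. Distinct marked positions at distance less than $k$ have different windows, since otherwise their distance would be a period. Fix a linear order on windows. At step $s\ge3k$, apply the first case that matches:

- If one of the positions $s-k,\dots,s-1$ is marked, take the marked position $i$ among them with the greatest window, and use $g_{e_{i+1}\dots e_s}$.
- If $s$ is unmarked, let $p<k$ be the least period of its window. Then $v=e_{s-p+1}\dots e_s$ is a primitive cycle, and we use $h_v$.
- Otherwise, use the default map.

This gives the first property. Let $z$ be the number of paths of length $2k$, and put
$$a:=(z+3)k,\qquad b:=a+(n+1)k,\qquad \ell:=b+(z+1)k.$$
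Consider a path of length $\ell$.

Suppose that a position in $[a,b]$ is marked. As long as possible, move to a marked position at distance less than $k$ that has a greater window. After fewer than $z$ moves, we stop at a position $i\in[3k,\ell-k]$. The first case selects this position at each of the steps $i+1,\dots,i+k$. By (2), these steps form a collapsing factor.

Suppose now that no position in $[a,b]$ is marked. Then the second case applies at steps $a+k,\dots,b$. Two consecutive windows there have least periods $p,p'<k$ and share $2k-1$ edges. A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ [14]. The shared part contains a full period of each window, and so both windows have period $\gcd(p,p')$. Thus $p=p'$. These steps therefore use successive rotations of one primitive cycle, and by (3) they form a collapsing factor.

In both cases the whole composition is collapsing. Its domain is nonempty because $3k-1\ge k$. ∎

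Next we construct a substitution that solves the generating subsumptions, though possibly not the limiting ones.

**Lemma 5.7.** *There is a substitution $\Omega$ such that, for all variables $X$,*

1. *$B\sqsubseteq\Omega(X)$ for all covers $B$ of $X$, and $\Omega(X)\sqsubseteq\gamma(X)$;*
2. *$\Omega(X)\sqsubseteq\exists r.\Omega(Y)$ for all edges $X\to_rY$;*
3. $\mathrm{tp}(\Omega(X))\subseteq S(X)$.

*Proof.* For a path $\pi$ of length $\ell$, let $f(\pi)$ be the value in Lemma 5.6(2). On a path $e_0e_1\dots e_\ell$, the map at the last step sends $f(e_0\dots e_{\ell-1})$ to $f(e_1\dots e_\ell)$. Indeed, the composition from step $3k$ to the end begins with the composition defining the former value, and it ends with the one defining the latter. If $r$ is the role of $e_\ell$, we thus have
$$f(e_0\dots e_{\ell-1})\sqsubseteq\exists r.f(e_1\dots e_\ell).\tag{4}$$

For a path $\pi$ of length $\ell$, put $O(\pi):=f(\pi)$. For a shorter path $\pi$ that ends in $X$, put
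$$O(\pi):=\gamma(X)\sqcap\bigsqcap_{e\,=\,(X\to_rY)}\exists r.O(\pi e).$$
Let $\Omega_0(X)$ be this term for the empty path at $X$. Since $\gamma$ is compatible, every cover of a variable $Y$ is subsumed by $\gamma(Y)$.

Let $B$ be a cover of $X$. For a path $\pi$ from $X$, let $B_\pi$ be the image of $B$ under the maps along $\pi$. Then $B_\pi=f(\pi)$ if $|\pi|=\ell$, and downward induction gives $B_\pi\sqsubseteq O(\pi)$ for all $|\pi|\le\ell$. Thus $\Omega_0$ has the first property.

Moreover, $O(e\pi)\sqsubseteq O(\pi)$ holds for all paths $e\pi$ of length at most $\ell$. For length $\ell$ this follows from (4), and for shorter paths by downward induction. Taking $\pi$ empty shows that $\Omega_0$ has the second property.

To obtain the third, define
$$\Omega_{j+1}(X):=\gamma(X)\sqcap\bigsqcap_{X\to_rY}\exists r.\Omega_j(Y).$$
By induction, $\Omega_j(X)\sqsubseteq\Omega_{j+1}(X)$, and so every $\Omega_j$ has the first two properties.

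We claim that $\mathrm{tp}(\Omega_j(X))\subseteq t$ whenever $(X,t,M)$ has rank at most $j$. If the rank is $0$, then $t$ contains a cover of $X$, and this cover is subsumed by $\Omega_j(X)$. Otherwise, $\mathrm{tp}(\gamma(X))=S(X)\subseteq t$, and the induction hypothesis gives $\mathrm{tp}(\exists r.\Omega_{j-1}(Y))\subseteq t$ for every edge $X\to_rY$. The claim follows by Lemma 2.1(1). Hence $\Omega:=\Omega_k$ has all three properties. ∎

The solution will lie between $\Omega$ and $\gamma$.

**Lemma 5.8.** *If there is an admissible profile, then $\Gamma$ is solvable.*

*Proof.* Put $\sigma_0:=\Omega$ and
$$\sigma_{j+1}(X):=\gamma(X)\ \sqcap\bigsqcap_{X\to_rY}\exists r.\sigma_j(Y)\ \sqcap\bigsqcap_{i\le j,\ X\in\tau_i(r,Y)}\exists r.\sigma_i(Y).$$
We show that $\sigma:=\sigma_{K+1}$ is a solution. Recall that $X\in\tau_i(r,Y)$ implies $X\to_rY$.

First, $\sigma_j(X)\sqsubseteq\sigma_{j+1}(X)$ for all $j$. For $j=0$, this follows from Lemma 5.7. For $j>0$, each conjunct of $\sigma_{j+1}(X)$ that is missing from $\sigma_j(X)$ has the form $\exists r.\sigma_j(Y)$ with $X\to_rY$. By induction, it subsumes the conjunct $\exists r.\sigma_{j-1}(Y)$ of $\sigma_j(X)$. In particular,
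$$\Omega(X)\sqsubseteq\sigma(X)\sqsubseteq\gamma(X)\sqsubseteq S(X).\tag{5}$$

Second, we prove for all $j\le K$ that
$$\theta_j(X)\subseteq[\sigma_j(X)]_\sigma\qquad\text{and}\qquad\tau_j(r,X)\subseteq[\exists r.\sigma_j(X)]_\sigma.\tag{6}$$
For each $j$, the right inclusion follows from the left one by Lemma 5.2(2) and the definition of $\sigma$. If $N\in\theta_0(X)$, then $\sigma(N)\sqsubseteq\gamma(N)\sqsubseteq B\sqsubseteq\Omega(X)$ for a cover $B$ of $X$.

Now let $N\in\theta_{j+1}(X)$. If $N\in\theta_j(X)$, use $\sigma_j(X)\sqsubseteq\sigma_{j+1}(X)$. Otherwise $N\preceq X$, and we consider the three parts of $\sigma_{j+1}(X)$:

- We have $\sigma(N)\sqsubseteq\gamma(N)\sqsubseteq\gamma(X)$.
- For each edge $X\to_rY$, we have $N\in\tau_j(r,Y)$.
- If $X\in\tau_i(r,Y)$, then $N\in\tau_i(r,Y)$ by (P2).

The induction hypothesis now gives $\sigma(N)\sqsubseteq\sigma_{j+1}(X)$, which proves (6).

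Consider a limiting subsumption $C\sqsubseteq^?N$. We have $\sigma(C)\sqsubseteq\gamma(C)\sqsubseteq\gamma(N)$. By (A3), every further conjunct of $\sigma(N)$ has the form $\exists r.\sigma_i(Y)$ with $i\le K$ and $N\in\tau_i(r,Y)$. It subsumes $\sigma(C)$ by (6) and Lemma 5.2(2).

A generating subsumption gives an edge $X\to_rY$, and so $\sigma(X)\sqsubseteq\exists r.\sigma_K(Y)\sqsubseteq\exists r.\sigma(Y)$.

Finally, (5) shows that $A\not\sqsubseteq\gamma(X)$ implies $A\not\sqsubseteq\sigma(X)$. With Lemma 5.7(3), it also gives $\mathrm{tp}(\sigma(X))=S(X)$. Hence $\sigma$ solves both kinds of dissubsumptions. ∎

### 5.3. Completeness

Let $\sigma$ be a solution of $\Gamma$. Its profile is defined by
$$N\preceq N'\ \text{ iff }\ \sigma(N)\sqsubseteq\sigma(N'),\qquad\qquad X\to_rY\ \text{ iff }\ \sigma(X)\sqsubseteq\exists r.\sigma(Y).$$

**Lemma 5.9.** *The profile of $\sigma$ is admissible.*

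*Proof.* The substitution $\sigma$ is compatible, which gives (A2). Since $\mathrm{tp}(S(C))=\mathrm{tp}(\sigma(C))$ and each $S(N)$ is a conjunction of constants, $S$ is compatible as well. The other parts of (A1) follow directly from Lemma 2.1.

For (A3), we show by induction on $\mathrm{rd}(D)$ that $D\sqsubseteq\sigma(X)$ implies $[D]_\sigma\subseteq\theta_K(X)$. Let $N\in[D]_\sigma$, so that $N\preceq X$. For an edge $X\to_rY$, there is an $r$-successor $D'$ of $D$ with $D'\sqsubseteq\sigma(Y)$. If $D'$ is a constant, then $[D']_\sigma\subseteq\theta_0(Y)$. Otherwise, $[D']_\sigma\subseteq\theta_K(Y)$ by induction. In both cases, Lemma 5.2(1) gives
$$N\in[\exists r.D']_\sigma\subseteq\tau_K(r,Y).$$
Thus $N\in\theta_{K+1}(X)=\theta_K(X)$. In particular, $[\sigma(Y)]_\sigma\subseteq\theta_K(Y)$ for all $Y$, and another application of Lemma 5.2(1) yields (A3).

For (A4), we show by the same induction that $D\sqsubseteq\sigma(X)$ implies that
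$$\big(X,\ \mathrm{tp}(D),\ \{B\text{ constant}\mid B\sqsubseteq D\}\big)$$
has finite rank. For an edge $X\to_rY$, choose $D'$ as above. If $D'$ is a constant, use the triple $(Y,\mathrm{tp}(D'),\{D'\})$, which has rank $0$. Otherwise, use the triple that the induction hypothesis provides for $D'$. Since $D\sqsubseteq\exists r.D'$, both requirements in the definition of rank follow from Lemma 2.1. Taking $D=\sigma(X)$ gives (A4).

For (A5), associate with a nonempty path $\pi=X_0\to_{r_1}\dots\to_{r_m}X_m$ and a ground term $D$ the term
$$\pi[D]:=\sigma(X_0)\sqcap\exists r_1.\big(\sigma(X_1)\sqcap\dots\exists r_m.(\sigma(X_m)\sqcap D)\dots\big).$$
If $C\sqsubseteq\pi[D]$, then Lemma 2.1(2) yields a sequence of successors $C=C_0,C_1,\dots,C_m$ with $C_i\sqsubseteq\sigma(X_i)$ and $C_m\sqsubseteq D$. In particular, $C\sqsubseteq\pi[C_m]$. If $C$ is a constant and $D$ is a cover of $X_m$, then $C_0,\dots,C_{m-1},D$ is a run along $\pi$.

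Let $w$ be a cycle at $X$. Call $D$ *good* if $D\sqsubseteq w[D]$ and $\sigma(X)\sqsubseteq w^j[D]$ for some $j\ge1$. The term $\sigma(X)$ is good. If $D$ is good, then the preceding paragraph gives a term $D'$ with
$$D'\sqsubseteq D\sqsubseteq w[D']$$
that is a constant or has smaller role depth than $D$. This term is again good. Hence there is a good constant $B$. It is a cover of $X$, and $B\sqsubseteq w[B]$ gives a run along $w$ from $B$ to $B$. Every cover of $X$ is subsumed by $w^j[B]$, and so has a run to $B$ along $w^j$. ∎

There are only exponentially many profiles. Lemmas 5.5, 5.8, and 5.9, together with Theorem 4.5, therefore give the following.

**Theorem 5.10.** *A flat dismatching problem is solvable w.r.t. a normalized TBox iff it has an admissible profile. Dismatching in EL w.r.t. general TBoxes is ExpTime-complete.* ∎

## 6. Cycle-restricted TBoxes

If $\mathcal T$ is cycle-restricted, then the profile of a solution has no cycles. For a profile without cycles, (A5) is vacuous, and (A4) follows from (A1) by induction along the edges. It thus suffices to look for a profile without cycles that satisfies (A1)–(A3). Moreover, no constant can repeat in a sequence of successors.

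**Lemma 6.1.** *If $\mathcal T$ is cycle-restricted and (A1) holds, then (A2) can be tested in polynomial space.*

*Proof.* By Lemma 2.1(2), no constant is subsumed by a term of role depth $n$ or more. Let $\sigma$ satisfy (A2), and consider a dissubsumption $A\not\sqsubseteq^?X$. Obtain $D$ by cutting off $\sigma(X)$ below role depth $n$. Then $D=\sigma(X)$ or $\mathrm{rd}(D)=n$, and in both cases $A\not\sqsubseteq D$. Since $\sigma(X)\sqsubseteq D$, we have $X\in\nu(D)$. In Lemma 5.4(2), we may therefore restrict attention to terms of role depth at most $n$.

When the top-level atoms of a term are conjoined one by one, $\nu$ can only shrink and $\mathrm{tp}$ can only grow. Hence at most $2n$ of them suffice to produce the pair $(\nu(D),\mathrm{tp}(D))$.

To test whether a pair belongs to a term of role depth at most $d$, we try all lists of at most $2n$ entries. An entry is a constant or, if $d>0$, a role together with a pair. We check that the list produces the given pair, and test its pairs recursively for depth $d-1$. The recursion has depth at most $n$ and uses polynomial space at each level. ∎

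Profiles can be enumerated in polynomial space. With Theorem 4.5, we obtain the next result.

**Theorem 6.2.** *If the TBox is part of the input, then dismatching is PSpace-complete both for acyclic and for cycle-restricted TBoxes.* ∎

For a fixed TBox, we can avoid the test of (A2) by adapting the rule *Solving Left-Ground Dissubsumptions* of [1].

**Lemma 6.3.** *Dismatching is NP-complete w.r.t. every fixed cycle-restricted TBox $\mathcal T$.*

*Proof.* Normalize $\mathcal T$, but do not yet flatten the problem. Using new variables, bring every dissubsumption with a ground left-hand side into the form $G\not\sqsubseteq^?X$. As long as one of these remains, replace it nondeterministically by

- $X\sqsubseteq^?A$, for a constant $A$ with $G\not\sqsubseteq A$; or
- $X\sqsubseteq^?\exists r.Z$, for a role $r$ and a new variable $Z$, together with $G'\not\sqsubseteq^?Z$ for all $r$-successors $G'$ of $G$.

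We have $G\not\sqsubseteq\sigma(X)$ iff some top-level atom of $\sigma(X)$ does not subsume $G$. By Lemma 2.1(2), the problem is thus solvable iff one of the choices yields a solvable problem.

The number of steps spent on $G$ is at most the number of successor sequences that start in $G$. Such a sequence first descends in the syntax tree of $G$. By Lemma 2.1(3), it then visits only constants of $\mathcal T$, none of them twice. As $\mathcal T$ is fixed, the number of sequences is linear in the size of $G$.

Flattening the remaining problem produces no dissubsumption $A\not\sqsubseteq^?X$, and so (A2) follows from (A1). We guess a profile without cycles and test (A1) and (A3) in polynomial time.

For hardness, we reduce propositional satisfiability. Take a constant $A$ outside $\mathcal T$, two distinct roles $r,s$, and a variable $X_L$ for each literal $L$. For each clause $c$ and each propositional variable $p$, use
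$$\bigsqcap_{L\in c}X_L\sqsubseteq^?A\qquad\text{and}\qquad \exists r.X_p\sqcap\exists s.X_{\neg p}\not\sqsubseteq^?\exists r.A\sqcap\exists s.A.$$
By Lemma 2.1(3), $\sigma$ is a solution iff the literals $L$ for which $A$ is a top-level atom of $\sigma(X_L)$ form a consistent set that meets every clause. ∎

Combining this with Theorems 4.2 and 5.10 gives the dichotomy.

**Theorem 6.4.** *Let $\mathcal T$ be a fixed TBox, and allow problems to use symbols that do not occur in $\mathcal T$. If $\mathcal T$ is cycle-restricted, then dismatching w.r.t. $\mathcal T$ is NP-complete. Otherwise, it is PSpace-hard and in ExpTime.* ∎

## 7. Related work

Cycle-restricted TBoxes were introduced by Baader, Borgwardt, and Morawska [3] as a sufficient condition for unification to be local, and hence in NP. Theorem 6.4 shows that, for dismatching, this condition is also necessary for membership in NP, unless NP = PSpace. For general TBoxes, NP upper bounds are known for matching [5] and for hybrid unification [4]. Hybrid unifiers may be cyclic, and so they do not require the construction of Section 5.2.

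The closest earlier lower bound concerns learning from examples. Funk, Jung, Lutz, Pulcini, and Wolter [8] proved that it is ExpTime-complete to decide whether an EL concept separates positive from negative examples. This is related to the hardness of simulation for products of transition systems [9]. If the examples are described in a TBox, then separation becomes dismatching with one variable. ExpTime-hardness with the TBox in the input should therefore be credited to that line of work. Our reduction moves the product into the subsumptions, which allows us to fix the TBox. Simulating automata by subsumptions is an idea that was used for unification in EL without the top concept [6].

Lemma 5.6 adapts a method from symbolic dynamics. Placing markers in the nonperiodic parts of a word and treating short periods separately goes back to Krieger's marker lemma [15], and to its use by Boyle [16] to construct sliding block codes. Condition (A5) plays the role of their conditions on periodic points.

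## 8. Conclusions

We have determined the complexity of dismatching in EL with respect to acyclic, cycle-restricted, and general TBoxes. Unless NP = PSpace, the NP upper bound of [1] extends to exactly those fixed TBoxes that are cycle-restricted. Under the same assumption, it depends on ground terms being written out in full, since abbreviating them by an acyclic TBox already leads to PSpace-hardness.

For fixed TBoxes that are not cycle-restricted, we have shown that the complexity lies between PSpace and ExpTime and that the upper end is attained. We have not classified the TBoxes that attain it. From a practical point of view, it would also be useful to replace the enumeration of profiles by a goal-oriented search.
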